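# Weighted inclusion-exclusion over frequent sets: a cube-root exponent for the negative border

Claude

*Autonomous unpublished manuscript*

## Abstract

The frequency of a disjunction of attributes can be estimated from the frequent sets of a 0/1 table by discarding the unknown terms of the inclusion-exclusion formula. Mannila and Toivonen bounded the error by $C\delta$. Here $\delta$ is the sum of the frequencies of the $K$ minimal infrequent sets inside the query, and $C$ is exponential in $K$. For their estimate, exponential growth is unavoidable.

We give the same terms explicit weights that depend on the sizes of the sets. For any $0<\varepsilon\le1$, the error is then at most $\varepsilon$ times the true frequency plus $C\delta$, with $C=\exp(3K^{1/3}\ln^{2/3}(2/\varepsilon))$. If each attribute lies in at most $D$ of the minimal infrequent sets, other weights give $C=(2/\varepsilon)^{29D}$. Neither bound depends on the number of attributes or on the sizes of the sets.

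For small $\varepsilon$, the exponent $1/3$ is optimal among linear formulas whose coefficients are fixed before the data is seen. Among all estimators that must handle arbitrary downward closed collections, the linear dependence of $\ln C$ on $D$ is optimal, and the exponent of $K$ cannot be less than $1/4$.

## Introduction

A run of a frequent set algorithm leaves behind a summary of the data: the attribute sets whose frequency is at least a threshold $\sigma$, together with their frequencies. Answering later queries from this summary saves reading the table again. One then needs to know how accurate the answers are, and how small $\sigma$ has to be.

Mannila and Toivonen (1996) studied this question for the disjunction of a set $W$ of attributes. They truncated the inclusion-exclusion formula to the frequent subsets of $W$. Suppose that $W$ has $K\ge1$ minimal infrequent subsets, whose frequencies sum to $\delta$. Their Theorem 5 bounds the error by

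$$\max\{2^{K-2}/K,\,1\}\cdot\delta. \tag{1}$$

Seppänen and Mannila (2006) obtained a smaller bound for the same estimate and showed that it is achievable. No analysis can remove the exponential growth. As Example 1 shows, the truncated sum needs a threshold $\sigma=2^{-\Omega(K)}$ to guarantee constant accuracy.

In this paper we show that the same summary supports a much better guarantee. After the terms are reweighted, a threshold of the form $\exp(-O(K^{1/3}))$ suffices for any fixed accuracy. If each attribute occurs in a bounded number of minimal infrequent sets, the error can be bounded by a constant times a fixed power of $\delta$, however large $K$ is.

We then prove lower bounds. For linear formulas fixed in advance and truncated to the frequent sets, we determine the best worst-case error for all $K$ and all $\sigma\le1/e$, up to absolute constants in front of and inside the exponential. A second lower bound applies to all estimators, but it uses downward closed collections that need not come from a threshold. Finally, we extend the upper bounds to queries with negations.

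## Frequent sets and truncated sums

This section fixes the notation and describes a family of relations used later.

A relation $r$ is a finite nonempty multiset of 0/1 rows. We fix a set $W$ of attributes and identify each row with the set $t\subseteq W$ on which it equals 1. For $X\subseteq W$, let $a(X)$ be the fraction of rows with $X\subseteq t$. We wish to estimate the fraction $o(W)$ of rows with $t\ne\emptyset$.

The values $a(X)$ are known on a downward closed collection $\mathcal F$ of subsets of $W$, with $\emptyset\in\mathcal F$. The main case is the collection of frequent sets,

$$Fr(r,\sigma)=\{X\subseteq W\mid a(X)\ge\sigma\}.$$

The *negative border* $\mathcal K$ consists of the minimal subsets of $W$ outside $\mathcal F$. Put

$$\delta=\sum_{Y\in\mathcal K}a(Y).$$

A row outside $\mathcal F$ contains a member of $\mathcal K$, so the fraction of such rows is at most $\delta$. For frequent sets, $\delta\le|\mathcal K|\sigma$.

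Given real weights $w_1,w_2,\dots$, define

$$\hat o(W)=\sum_{\emptyset\ne X\in\mathcal F}(-1)^{|X|+1}\,w_{|X|}\,a(X).$$

The *truncated sum* is the case in which all weights are 1. We write $[E]$ for the indicator of a statement $E$.

**Example 1** Let $0<\sigma\le1/2$, $b\ge2$, $j\ge1$ and $i\ge0$. Let $T\subseteq W$ consist of $j$ disjoint blocks of $b$ attributes each, and of $i$ further attributes. Let $\mathcal F$ be the collection of subsets of $T$ that meet every block at most once. It has $b^j$ maximal members, and

$$\sum_{X\in\mathcal F}(z-1)^{|X|}=z^i\,(1+b(z-1))^j. \tag{2}$$

Its border consists of $j\binom b2$ pairs and $|W\setminus T|$ singletons.

Put $\beta=b^{-j}/2$, and choose a rational $\alpha\in[\sigma/2,\sigma)$ with $\alpha+\beta\ge\sigma$. Let a fraction $\alpha$ of the rows equal $T$, let a fraction $\beta$ equal each maximal member of $\mathcal F$, and let the remaining rows be empty. Then $Fr(r,\sigma)=\mathcal F$.

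Now take $b=3$, $i=0$ and $T=W$, so that the border has $K=3j$ sets. The truncated sum is exact on all rows other than $T$. By (2) with $z=0$, its error is $\alpha2^j\ge\sigma2^{K/3}/2$. □

## Weighted inclusion-exclusion

Reweighting the inclusion-exclusion formula goes back to Linial and Nisan (1990) and to Kahn, Linial, and Samorodnitsky (1996). Their formulas use all sets up to a given size. Mannila and Toivonen pointed out that the frequent sets may fail to supply these terms.

One can still truncate an approximate formula whose coefficients are small, such as the one in (Gao & Gao 2026, Section 5). This gives error $\varepsilon+\sigma\exp(O(\sqrt{|W|\ln(1/\varepsilon)}))$. That bound depends on $|W|$ instead of the border, and it is not comparable with (1) or with ours.

For a particular input, the best interval for $o(W)$ is given by a linear program of exponential size; see (Bykowski, Seppänen, & Hollmén 2004) for such bounds in data mining. For general collections of known sets, computing this interval is NP-hard (Kaski, Mannila, & Mohapatra 2026). Our main result gives a linear estimate whose error is controlled by the border alone.

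**Theorem 2** Let $0<\varepsilon\le1$, and let $K$ and $D$ be positive integers. In each of the following cases there are real weights such that

$$|o(W)-\hat o(W)|\le\varepsilon\,o(W)+C\sum_{Y\in\mathcal K}a(Y) \tag{3}$$

for every $r$, every $W$, and every downward closed $\mathcal F$ whose border satisfies the stated condition.

(a) If $|\mathcal K|\le K$, one can take $C=\exp\big(3K^{1/3}\ln^{2/3}(2/\varepsilon)\big)$. The weights depend only on $K$ and $\varepsilon$.

(b) If every attribute belongs to at most $D$ members of $\mathcal K$, one can take $C=(2/\varepsilon)^{29D}$. The weights depend only on $D$ and $\varepsilon$.

**Example 3** For $K=336$ and $\varepsilon=0.01$, the factor in (1) is about $10^{98}$, and the factor in (a) is below $10^{28}$. The improvement concerns the order of growth: for large borders, both worst-case bounds require very small border frequencies. □

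Choosing $\varepsilon$ according to the threshold gives a bound that does not mention the border frequencies. For $x\ge0$, let

$$\Psi_K(x)=x\min\{1,\sqrt{x/K}\}.$$

**Corollary 4** For every $K\ge1$ and $0<\sigma<1$ there are weights, depending only on $K$ and $\sigma$, such that

$$|o(W)-\hat o(W)|\le3\exp\big(-\Psi_K(\ln(1/\sigma))/24\big)$$

whenever $\mathcal F=Fr(r,\sigma)$ and $|\mathcal K|\le K$.

*Proof.* Write $S=\ln(1/\sigma)$ and $\Psi=\Psi_K(S)$. If $\Psi\le24$, the bound exceeds 1 and zero weights suffice.

Assume $\Psi>24$. Since $(2\ln K)^{3/2}/\sqrt K<4$ for all $K\ge1$, we have $S\ge2\ln K$. Hence $\delta\le K\sigma\le e^{-S/2}$. Put $\ell=(S/2)^{3/2}/(8\sqrt K)$, so that $\ell\ge\Psi/24>1$. Theorem 2(a) with $\varepsilon=2e^{-\ell}$ has $C=e^{3S/8}$. The error is therefore at most $2e^{-\ell}+e^{-S/8}\le3e^{-\Psi/24}$. □

## Proof of the error bound

Each row $t$ determines a polynomial

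$$Z_t(z)=\sum_{X\subseteq t,\ X\in\mathcal F}(z-1)^{|X|}.$$

If $t\in\mathcal F$, then $Z_t(z)=z^{|t|}$, and the value at 0 tells whether the row is empty. The truncated sum uses this value for every row, but for rows outside $\mathcal F$ it can be exponentially large. We shall use values near $z=1$ instead, where all the polynomials are under control.

Recovering the value at 0 from values near 1 is a known technique in population recovery (Moitra & Saks 2013; De, O'Donnell, & Servedio 2017b; Polyanskiy, Suresh, & Wu 2017). The balance that produces a cube root also occurs in trace reconstruction (De, O'Donnell, & Servedio 2017a; Nazarov & Peres 2017). To use these ideas here, we need bounds on $Z_t$ in terms of the border.

For a finite set $V$ and a finite list $\mathcal H$ of subsets of $V$, with repetitions allowed, let

$$Z(V,\mathcal H)=\sum_X y^{|X|},$$

where $X$ ranges over the subsets of $V$ containing no member of $\mathcal H$. This is the independence polynomial of a hypergraph. With $y=z-1$ we have $Z_t(z)=Z(t,\{Y\in\mathcal K\mid Y\subseteq t\})$. The deletion and contraction identities used below are standard; see (Galvin *et al.* 2022).

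**Lemma 5** If $y\in\mathbb C$ satisfies $|y|\le1$ and $|1+y|\le1$, then

$$|Z(V,\mathcal H)|\le(1+|y|^2)^{|\mathcal H|}.$$

*Proof.* We use induction on $|\mathcal H|$, for all $V$ at once. For the empty list, $Z=(1+y)^{|V|}$. Otherwise pick $Y\in\mathcal H$, and let $\mathcal H'$ be the rest of the list.

If $Y=\emptyset$, then $Z=0$. If $Y=\{A\}$, delete $A$ from $V$ and delete all members of $\mathcal H$ that contain $A$. This leaves $Z$ unchanged and shortens the list.

If $|Y|\ge2$, subtracting the sets that contain $Y$ gives

$$Z(V,\mathcal H)=Z(V,\mathcal H')-y^{|Y|}\,Z\big(V\setminus Y,\ (Y'\setminus Y)_{Y'\in\mathcal H'}\big).$$

Both lists on the right have length $|\mathcal H|-1$, and $|y|^{|Y|}\le|y|^2$. □

The next proof adapts the ratio induction used for zero-free regions of independence polynomials (Galvin *et al.* 2022; Bencs & Buys 2023). We also keep track of the argument of the ratio.

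**Lemma 6** Suppose that the members of $\mathcal H$ are nonempty and that each element of $V$ lies in at most $D$ of them. If $0<|y|\le1/(6D)$ and $|\arg(-y)|\le\pi/4$, then $|Z(V,\mathcal H)|\le1$.

*Proof.* For $U\subseteq V$, let $Z^U$ be the part of the sum $Z$ that comes from the sets $X\supseteq U$. We prove by induction on $|V|$ that

$$0<|Z|\le1,\qquad |Z^U|\le|Z|/(3D)\quad\text{for all nonempty }U\subseteq V. \tag{4}$$

For $V=\emptyset$ we have $Z=1$. Otherwise take a nonempty $U\subseteq V$ and an element $A\in U$. Let $V'=V\setminus\{A\}$, and let $\mathcal H_0$ list the members of $\mathcal H$ that avoid $A$. If $\{A\}\in\mathcal H$, then $Z=Z(V',\mathcal H_0)$ and $Z^U=0$, so (4) holds.

Otherwise let $Y_1,\dots,Y_k$, with $k\le D$, be the members that contain $A$. Obtain $\mathcal H_j$ from $\mathcal H_{j-1}$ by appending the nonempty set $Y_j\setminus\{A\}$. The induction hypothesis applies to every $(V',\mathcal H_j)$, and

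$$Z(V',\mathcal H_j)=Z(V',\mathcal H_{j-1})-Z^{Y_j\setminus\{A\}}(V',\mathcal H_{j-1}).$$

Thus $q=Z(V',\mathcal H_k)/Z(V',\mathcal H_0)$ is a product of $k$ numbers, each within $1/(3D)$ of 1. It follows that $|q-1|\le e^{1/3}-1<0.4$. Consequently

$$|yq|<1/(4D),\qquad |\arg(-yq)|<45^\circ+24^\circ<70^\circ.$$

Since $2\cos70^\circ>1/4$, these inequalities give $3/4\le|1+yq|\le1$.

Splitting the sum according to whether $A\in X$ gives

$$Z(V,\mathcal H)=(1+yq)\,Z(V',\mathcal H_0),$$

which proves the first part of (4). For the second part, $Z^U(V,\mathcal H)=y\,Z^{U\setminus\{A\}}(V',\mathcal H_k)$. Its modulus is at most $|y|\,|Z(V',\mathcal H_k)|$, trivially if $U=\{A\}$ and by induction otherwise. Hence $|Z^U|/|Z|\le|yq|/|1+yq|\le1/(3D)$. □

The weights come from the classical Carleman–Goluzin–Krylov construction for recovering an analytic function from an arc; see (Bart 2003). We need the following form.

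**Lemma 7** Let $0<\rho\le1$ and $0<\theta\le1$. Let $u$ be a continuous even real function on $[-\theta,\theta]$, and put $\ell=\frac1{2\pi}\int_{-\theta}^{\theta}u(\phi)\,d\phi$. There is a real linear functional $\Lambda$ on real polynomials such that

$$|\Lambda(z^n)-[n=0]|\le e^{-\ell}\qquad\text{for all }n\ge0, \tag{5}$$

$$|\Lambda(p)|\le e^{-\ell}\max_{|\phi|\le\theta}e^{u(\phi)}\,|p(\rho e^{\mathrm i\phi})|\qquad\text{for all }p. \tag{6}$$

*Proof.* Extend $u$ by zero to $[-\pi,\pi]$, and consider the outer function

$$Q(\zeta)=\exp\left(\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{\mathrm i\phi}+\zeta}{e^{\mathrm i\phi}-\zeta}\,(u(\phi)-\ell)\,d\phi\right),\qquad|\zeta|<1.$$

The function $\ln|Q|$ is the Poisson integral of $u-\ell$. So $Q$ is bounded and analytic, and almost everywhere it has radial limits with $|Q(e^{\mathrm i\phi})|=e^{u(\phi)-\ell}$ (Rudin 1987, Chapter 17). Moreover $Q(0)=1$, and $Q(\bar\zeta)=\overline{Q(\zeta)}$ because $u$ is even. Define

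$$\Lambda(p)=\frac1{2\pi}\int_{-\theta}^{\theta}p(\rho e^{\mathrm i\phi})\,Q(e^{\mathrm i\phi})\,d\phi.$$

This is real by symmetry, and (6) is immediate. By the mean value property and bounded convergence, the same expression taken over $[-\pi,\pi]$ equals $p(0)$. For $p=z^n$, the integrand has modulus at most $e^{-\ell}$ outside $[-\theta,\theta]$. This proves (5). □

*Proof of Theorem 2.* Let $\ell=\ln(2/\varepsilon)$. Suppose we have $\rho,\theta,u$ as in Lemma 7, with this value of $\ell$, such that

$$e^{u(\phi)}\,|Z_t(\rho e^{\mathrm i\phi})|\le C\qquad\text{for all }t\subseteq W\text{ and }|\phi|\le\theta. \tag{7}$$

Set

$$w_j=\Lambda\big((1-z)^j\big).$$

Then $\hat o(W)$ is the average of $\Lambda(1-Z_t)$ over the rows, while $o(W)$ is the average of $[t\ne\emptyset]$. We compare them row by row.

- For $t=\emptyset$, both values are 0.
- For nonempty $t\in\mathcal F$, we have $Z_t=z^{|t|}$. By (5), the values differ by at most $2e^{-\ell}=\varepsilon$.
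- For $t\notin\mathcal F$, they differ by at most $e^{-\ell}(1+C)\le C$, by (5)–(7).

Rows of the second kind form a fraction at most $o(W)$, and rows of the third kind a fraction at most $\delta$. This gives (3). It remains to choose the parameters.

(a) Let $\theta=(3\pi\ell/(2K))^{1/3}$. Since $(3\pi/2)^{2/3}<3$, we have $K\theta^2\le\ln C$.

If $\theta\le1$, take $\rho=1$ and $u(\phi)=K(\theta^2-\phi^2)$. Then $\frac1{2\pi}\int u=2K\theta^3/(3\pi)=\ell$. As $|e^{\mathrm i\phi}-1|\le|\phi|\le1$, Lemma 5 gives $|Z_t(e^{\mathrm i\phi})|\le e^{K\phi^2}$, and (7) follows.

If $\theta>1$, use $w_j=1$ instead. Rows in $\mathcal F$ then cause no error. By Lemma 5 with $y=-1$, the error on any other row is $|Z_t(0)|\le2^K\le e^{K\theta^2}\le C$.

(b) Take $\theta=1/(9D)$, $\rho=1-\theta$, and the constant function $u=9\pi D\ell$. Again $\frac1{2\pi}\int u=\ell$. For $|\phi|\le\theta$, the number $-y=1-\rho e^{\mathrm i\phi}$ has real part at least $\theta$ and imaginary part at most $\theta$ in absolute value. Also

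$$|y|^2=\theta^2+4\rho\sin^2(\phi/2)\le2\theta^2<1/(6D)^2.$$

Lemma 6 gives $|Z_t(\rho e^{\mathrm i\phi})|\le1$. Since $9\pi<29$, (7) follows. □

## Lower bounds

In this section we show how far the preceding bounds can be improved. Both constructions use a polynomial with a zero of high order at 1 and a large constant term.

Square nodes for this purpose come from the dual polynomials for OR (Špalek 2008; Bun & Thaler 2015). Taking powers corresponds to the tensor argument of Sherstov and Thaler (2019). Spreading rows over many attributes to make frequencies small goes back to Linial and Nisan (1990). Gao and Gao (2026) use these devices for a query lower bound. Our task is to combine them with a small border.

Write $\|P\|$ for the sum of the absolute values of the coefficients of $P$. This norm is submultiplicative.

**Lemma 8** For all integers $d,k\ge1$ there are polynomials $P$ and $G$ with rational coefficients such that

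$$P(z)=(1-z)^{dk}G(z),\quad P(0)=1,\quad\deg P\le kd^2,\quad\|P\|\le13^k,\quad\|G\|\le d^{dk}.$$

*Proof.* It suffices to treat $k=1$ and take $k$th powers. Put $n=d-1$ and $x_j=1+j^2$ for $0\le j\le n$. Define

$$\gamma_i=\prod_{j\ne i}\frac{x_j}{x_j-x_i},\qquad P(z)=1-\sum_{i=0}^n\gamma_iz^{x_i}.$$

Let $g$ be a polynomial of degree at most $d$ whose coefficient of $x^d$ is $c$. Lagrange interpolation gives

$$g(0)-\sum_i\gamma_ig(x_i)=c\,(-1)^d\prod_jx_j.$$

For $g(x)=\binom xm$, the left side is the coefficient of $(z-1)^m$ in $P$. Hence $P=(1-z)^dG$ with $G(1)=\prod_jx_j/d!$. Since $x_j\le(j+1)^2$, we get $G(1)\le d!$.

The coefficients of $P$ change sign at most $d$ times, as $P$ has $d+1$ terms. Multiplying a nonzero real polynomial by $1-z$ increases the number of sign changes by at least one; this is the usual lemma behind Descartes' rule. So $G$ has no sign changes, and $\|G\|=G(1)\le d^d$.

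Finally,

$$\prod_jx_j=(n!)^2\prod_{j=1}^n(1+j^{-2})\le(n!)^2\,\frac{\sinh\pi}{\pi}.$$

The product $\prod_{j\ne i}|j^2-i^2|$ equals $(n!)^2$ for $i=0$, and it equals $(n-i)!\,(n+i)!/2\ge(n!)^2/2$ for $i\ge1$. Therefore

$$\sum_i|\gamma_i|\le\frac{\sinh\pi}{\pi}\Big(1+2\sum_{i\ge1}\frac1{1+i^2}\Big)=\cosh\pi<12.\qquad□$$

The first lower bound matches Corollary 4. It uses actual collections of frequent sets. The formula may give each set its own coefficient, chosen with knowledge of $W$, $K$ and $\sigma$, but not of the relation.

**Theorem 9** Let $K\ge1$ and $0<\sigma\le1/e$. There is a set $W$ with the following property. For any real coefficients $(c_X)_{X\subseteq W}$, there is a relation $r$ such that $Fr(r,\sigma)$ has at most $K$ border sets and

$$\Big|o(W)-\sum_{X\in Fr(r,\sigma)}c_X\,a(X)\Big|\ge10^{-5}\exp\big(-39\,\Psi_K(\ln(1/\sigma))\big).$$

*Proof.* Write $S=\ln(1/\sigma)\ge1$ and $\Psi=\Psi_K(S)$.

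Suppose first that $K<50S$, so that $39\Psi\ge S$. Let $W$ be a single attribute. Compare a relation in which its frequency is 0 with one in which its frequency lies in $[\sigma/2,\sigma)$. The two estimates coincide, so one of the errors is at least $\sigma/4$. This suffices.

Now let $K\ge50S$. Put

$$d=\big\lfloor\min\{S,\sqrt{K/(50S)}\}\big\rfloor\ge1,\qquad k=\lceil S/d\rceil.$$

Then $S\le dk\le2S$, and

$$25kd^3\le50Sd^2\le K,\qquad k\le1+2\max\{1,\sqrt{50}\,\Psi\}\le3+15\Psi. \tag{8}$$

Take $|W|=7kd^2$ and $b=6d$. Given the coefficients, let $\eta$ be the supremum of the error over relations with at most $K$ border sets. We test the formula on two kinds of relations.

For $t\subseteq W$ put $E(t)=[t\ne\emptyset]-\sum_{X\subseteq t}c_X$. In the relation with the two rows $t$ and $W$, every set is frequent. Hence $|E(t)+E(W)|\le2\eta$. Using this also for $t=W$, we obtain

$$|E(t)|\le3\eta\qquad\text{for all }t\subseteq W. \tag{9}$$

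Next take any instance of Example 1 with block size $b$, with $1\le j\le dk$ and with $0\le i\le kd^2$. Such instances fit in $W$. Their borders have at most $18kd^3+7kd^2\le K$ sets. The rows other than $T$ lie in $\mathcal F$, so by (9) they contribute at most $3\eta$ to the error. The row $T$ has weight at least $\sigma/2$. Thus

$$\Big|1-\sum_{X\in\mathcal F}c_X\Big|\le8\eta/\sigma. \tag{10}$$

Let $\bar c_n$ be the mean of $c_X$ over the sets of size $n$. Define a linear functional $\Phi$ on polynomials of degree at most $|W|$ by $\Phi((z-1)^n)=[n=0]-\bar c_n$. Write $v=1+b(z-1)$. Averaging (9) and (10) over all permutations of $W$, and using (2), gives

$$|\Phi(z^i)-[i=0]|\le3\eta,\qquad|\Phi(z^iv^j)|\le8\eta/\sigma$$

for $0\le i\le kd^2$ and $1\le j\le dk$.

Apply $\Phi$ to the polynomial $P$ of Lemma 8. The first inequality gives $\Phi(P)\ge1-3\eta\,13^k$. On the other hand,

$$P=b^{-dk}(1-v)^{dk}G(z).$$

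This expresses $P$ as a combination of the products $z^iv^j$ with $0\le i\le kd^2$ and $0\le j\le dk$. The absolute values of the coefficients sum to at most $(2d/b)^{dk}=3^{-dk}\le\sigma$. Hence

$$|\Phi(P)|\le\sigma\max\{1+3\eta,\ 8\eta/\sigma\}\le\sigma+8\eta.$$

Together the two bounds give $1/2\le(3\cdot13^k+8)\eta$, so $\eta\ge13^{-k}/8$. By (8), this is strictly greater than $10^{-5}e^{-39\Psi}$. □

Consequently the exponent in Theorem 2(a) has the right order for such formulas. Indeed, suppose that fixed coefficients satisfy (3) with some $C\ge1$ whenever $|\mathcal K|\le K$, and let $\varepsilon\le10^{-6}$. At the threshold $\sigma=\varepsilon/(CK)$ the error is at most $2\varepsilon$. Theorem 9 then gives

$$\ln(CK/\varepsilon)=\Omega\big(K^{1/3}\ln^{2/3}(1/\varepsilon)\big).$$

Once $K/\ln(1/\varepsilon)$ exceeds a suitable absolute constant, the same lower bound holds for $\ln C$.

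The second lower bound allows nonlinear estimators that know $\mathcal F$ and also the frequencies of the border sets. The collection $\mathcal F$ is downward closed, as in Theorem 2, but we do not claim that it has the form $Fr(r,\sigma)$.

**Theorem 10** For all integers $d\ge2$ and $k\ge1$ there are a set $W$, a downward closed collection $\mathcal F$, and two relations such that:

1. the border $\mathcal K$ has at most $18kd^4$ sets, and each attribute lies in fewer than $6d$ of them;
2. the relations have the same frequencies on $\mathcal F\cup\mathcal K$, and $a(Y)\le3^{-dk}$ for all $Y\in\mathcal K$;
3. their values of $o(W)$ differ by at least $13^{-k}$.

*Proof.* Let $W$ consist of $m=kd^2$ blocks of $b=6d$ attributes. Let $\mathcal F$ consist of the sets meeting each block at most once. Its border consists of the pairs inside a block, which proves part 1.

Take $P=\sum_jP_jz^j$ from Lemma 8, and put

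$$B(v)=\sum_jB_jv^j=P\Big(1+\frac{v-1}{b}\Big)=b^{-dk}(1-v)^{dk}\,G\Big(1-\frac1b+\frac vb\Big).$$

Then $\deg B\le m$ and $\|B\|\le(2d/b)^{dk}=3^{-dk}\le1/9$.

For $0\le j\le m$ we define two distributions on rows. Both begin by choosing $j$ distinct blocks uniformly at random. Under $\nu_j$, the row contains one uniformly chosen attribute from each of these blocks, independently. Under $\tau_j$, it contains the whole blocks. Consider the signed measure

$$f=\sum_jP_j\nu_j-\sum_jB_j\tau_j.$$

For $X\in\mathcal F$ of size $n$, the $f$-mass of the rows containing $X$ is

$$\binom mn^{-1}\Big(b^{-n}\sum_jP_j\binom jn-\sum_jB_j\binom jn\Big).$$

This is 0, as one sees by comparing the coefficients of $y^n$ in $P(1+y/b)=B(1+y)$. For a pair $Y\in\mathcal K$, the corresponding mass is $-\sum_jB_j\,j/m=-B'(1)/m$. This is also 0, since $dk\ge2$.

In particular $f$ has total mass 0. Its positive and negative parts $f_+$ and $f_-$ therefore have the same mass $N$, and

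$$8/9\le1-B_0=f(\emptyset)\le N\le(13^k+1/9)/2.$$

The probability distributions $f_+/N$ and $f_-/N$ are rational, so they are the row distributions of two relations. These relations agree on $\mathcal F\cup\mathcal K$.

Only the $\tau_j$ give mass to rows containing a pair $Y\in\mathcal K$. So the two equal frequencies of $Y$ sum to at most $\|B\|/N$, which proves part 2. The fractions of empty rows differ by $f(\emptyset)/N\ge13^{-k}$, which proves part 3. □

Every estimator returns the same answer on these two relations. If it satisfies (3) with $\varepsilon\le13^{-k}/4$, then

$$C\ge\frac{3^{dk}}{72kd^4\,13^k}\ge\Big(\frac{3^d}{936\,d^4}\Big)^k.$$

For $d\ge60$ this is at least $2^{dk}$. Given $\varepsilon\le1/52$, take $k=\lfloor\log_{13}(1/(4\varepsilon))\rfloor$. We obtain two conclusions about estimators that must handle arbitrary downward closed collections.

- For $D\ge360$, the choice $d=\lfloor D/6\rfloor$ gives $C\ge(1/\varepsilon)^{\Omega(D)}$. This matches Theorem 2(b).
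- When $K/\ln(1/\varepsilon)$ is large enough, the choice $d=\lfloor(K/(18k))^{1/4}\rfloor$ gives $\ln C=\Omega(K^{1/4}\ln^{3/4}(1/\varepsilon))$.

## Condensed representations

The weights of Theorem 2 also serve for conjunctions of positive and negative literals.

**Corollary 11** Take the hypotheses, weights and constant $C$ from either part of Theorem 2. Let $U,V\subseteq W$ be disjoint, and let $s$ be the fraction of rows that equal 1 on all of $U$ and 0 on all of $V$. Put $\hat s=0$ if $U\notin\mathcal F$, and otherwise put

$$\hat s=a(U)+\sum_{\substack{\emptyset\ne X\subseteq V\\U\cup X\in\mathcal F}}(-1)^{|X|}\,w_{|X|}\,a(U\cup X).$$

Then $|s-\hat s|\le\varepsilon\,a(U)+C\delta$.

*Proof.* If $U\notin\mathcal F$, then $s\le a(U)\le\delta$. Let $U\in\mathcal F$. Rows that do not contain $U$ contribute nothing to $s$ or to $\hat s$. For a row $t\supseteq U$, repeat the comparison in the proof of Theorem 2, with $Z_t$ replaced by

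$$Z\big(t\cap V,\ (Y\setminus U)_{Y\in\mathcal K,\ Y\subseteq U\cup(t\cap V)}\big).$$

The listed sets are nonempty, and they inherit the bound $K$ or $D$. If $t\in\mathcal F$, the list is empty and the error on the row is at most $\varepsilon$. On any other row the error is at most $C$. □

Consider the relations whose $\sigma$-frequent sets have at most $K$ border sets, where

$$\sigma\le\frac{\varepsilon}{K}\exp\big(-3K^{1/3}\ln^{2/3}(2/\varepsilon)\big).$$

On this class, the frequent sets and their frequencies answer every conjunction of literals to within $2\varepsilon$. By complementation, the same holds for every clause. In the terminology of Mannila and Toivonen, they form a $2\varepsilon$-adequate representation for these queries. A formula that is a disjoint union of $q$ such conjunctions is answered to within $2q\varepsilon$.

## Conclusions

Weighting the known terms of the inclusion-exclusion formula reduces the factor in the border bound from $2^{\Theta(K)}$ to $\exp(O(K^{1/3}))$, at the price of an arbitrarily small fixed relative error. The cube root is optimal for linear formulas fixed in advance. When each attribute meets boundedly many border sets, the factor does not depend on $K$ at all.

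Two questions remain open. For estimators that may exploit the structure of an arbitrary downward closed collection, we have shown only that the best exponent of $K$ lies between $1/4$ and $1/3$. An estimator for frequent sets may also use the fact that every known set has frequency at least $\sigma$. Theorem 10 does not limit what can be gained from this fact, and the best error in that setting is undetermined.

## References

Bart, V. A. 2003. The Carleman–Goluzin–Krylov formula and analytic functions smooth up to the boundary. *Zap. Nauchn. Sem. POMI* 303:34–70.

Bencs, F., and Buys, P. 2023. Optimal zero-free regions for the independence polynomial of bounded degree hypergraphs. arXiv:2306.00122.

Bun, M., and Thaler, J. 2015. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *Information and Computation* 243:2–25.

Bykowski, A.; Seppänen, J. K.; and Hollmén, J. 2004. Model-independent bounding of the supports of Boolean formulae in binary data. In *Database Support for Data Mining Applications*. Springer.

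De, A.; O'Donnell, R.; and Servedio, R. 2017a. Optimal mean-based algorithms for trace reconstruction. In *Proceedings of STOC'17*.

De, A.; O'Donnell, R.; and Servedio, R. 2017b. Sharp bounds for population recovery. arXiv:1703.01474.

Galvin, D.; McKinley, G.; Perkins, W.; Sarantis, M.; and Tetali, P. 2022. On the zeroes of hypergraph independence polynomials. arXiv:2211.00464.

Gao, A., and Gao, W. 2026. A negative answer to Linial and Nisan's adaptive approximate inclusion–exclusion question and a sharp threshold for model pool selection. arXiv:2612.23797.

Kahn, J.; Linial, N.; and Samorodnitsky, A. 1996. Inclusion-exclusion: exact and approximate. *Combinatorica* 16(4):465–477.

Kaski, P.; Mannila, H.; and Mohapatra, C. K. 2026. Optimal union probability interval is NP-hard. arXiv:2605.03556.

Linial, N., and Nisan, N. 1990. Approximate inclusion-exclusion. *Combinatorica* 10(4):349–365.

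Mannila, H., and Toivonen, H. 1996. Multiple uses of frequent sets and condensed representations. In *Proceedings of KDD'96*, 189–194.

Moitra, A., and Saks, M. 2013. A polynomial time algorithm for lossy population recovery. arXiv:1302.1515.

Nazarov, F., and Peres, Y. 2017. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. In *Proceedings of STOC'17*.

Polyanskiy, Y.; Suresh, A. T.; and Wu, Y. 2017. Sample complexity of population recovery. arXiv:1702.05574.

Rudin, W. 1987. *Real and Complex Analysis*, 3rd edition. New York: McGraw-Hill.

Seppänen, J. K., and Mannila, H. 2006. Boolean formulas and frequent sets. In *Constraint-Based Mining and Inductive Databases*. Springer. doi:10.1007/11615576_16.

Sherstov, A. A., and Thaler, J. 2019. Vanishing-error approximate degree and QMA complexity. Preprint.

Špalek, R. 2008. A dual polynomial for OR. arXiv:0803.4516.
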